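# The Minimax Rate of Margin-Based Deferral in Imbalanced Settings

Claude

*Autonomous unpublished manuscript*

## Abstract

A router that defers inputs to fixed experts often sends most of them to only a few. Cortes, Mao, Mohri and Zhong (2026) address this imbalance by giving each expert its own margin, chosen to minimize a generalization bound. We determine how far such guarantees can be improved for linear and kernel-based routers. We prove a lower bound for all algorithms and an upper bound that matches it up to a universal constant, for every sample size and every choice of expert frequencies, margins and feature radii. The lower bound requires the norm budget to exceed an explicit threshold. The rate is governed by an entropy defined through a multi-scale Kraft inequality. This entropy can differ from the class-sensitive complexity of prior work by an unbounded factor in either direction. In particular, with three experts, the cube-root margin rule can give a polynomially worse rate than equal margins. For equal radii, we derive an allocation that is optimal up to a constant.

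## 1. Introduction

A system with access to several pretrained models or human specialists must decide which one to call on each input. In *two-stage learning to defer* (Mao et al., 2023), this decision is learned from examples of the experts' costs. The best router usually selects some experts far more often than others, and a learning guarantee should reflect this.

Cortes, Mao, Mohri and Zhong (2026), henceforth CMMZ, assign a margin $\rho_j$ to each of $p$ experts. For linear scores of norm at most $\Lambda$, the complexity term in their Corollary 4.2 is

$$
4\sqrt2\,p\,\Lambda\sqrt{\frac{A(s)}m},
\qquad A(s)=\sum_{j=1}^p\frac{s_jX_j^2}{\rho_j^2}. \tag{1}
$$

Here $m$ is the sample size, $s_j$ is the fraction of the sample labeled with expert $j$, and $X_j$ is that expert's feature radius. Minimizing $A$ with $\sum_j\rho_j$ fixed gives the rule $\rho_j\propto(s_jX_j^2)^{1/3}$ used by their algorithm, MILD.

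Polynomial factors in the number of classes can often be made polylogarithmic (Lei et al., 2019). Improving the factor $p$, however, leaves $A$ unchanged, and it is $A$ that determines the margins. The tight margin bounds that we know of do not cover this setting (see Appendix A). Does $A$ measure the difficulty of imbalanced deferral? If it does not, which quantity does, and what margins does that quantity recommend?

**Our contributions.** We introduce the *margin entropy* $\mathfrak C$ of a profile of expert frequencies (Section 3). We then determine the minimax excess deferral loss at every sample size, without logarithmic gaps (Section 4). For large samples it is of order $\Lambda\sqrt{\mathfrak C/m}$. The result also covers margins that depend on pairs of experts. In Section 5, we evaluate $\mathfrak C$ for the margins of CMMZ, compare it with $A$, and correct the cube-root rule.

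## 2. Preliminaries

An example is a pair $(x,c)\sim\mathcal D$, where $c\in[0,1]^p$ lists the costs of the $p\ge2$ experts. The deferral loss of a possibly randomized router $h$ is $\mathcal E(h)=\mathbb E[c_{h(x)}]$. Logarithms are natural unless indicated, and $H$ denotes Shannon entropy.

Let $\Phi$ map $\mathcal X\times[p]$ into a Hilbert space, with $\|\Phi(x,k)\|\le X_k$ and $X_k>0$. The hypothesis set is

$$
\mathcal F=\{(x,k)\mapsto\langle w,\Phi(x,k)\rangle:\|w\|\le\Lambda\}.
$$

Fix $\rho_k\ge0$ and $\sigma_{jk}=\sigma_{kj}\ge0$, with $\rho_k+\sigma_{jk}>0$ for $j\ne k$. We say that $f$ *clears* expert $k$ at $x$ if

$$
f(x,k)-f(x,j)\ge\rho_k+\sigma_{jk}\quad\text{for all }j\ne k.
$$

The margins of CMMZ correspond to $\sigma=0$, and the pairwise margins of structured prediction to $\rho=0$.

At most one expert is cleared at any input. Let $\pi_k(f)$ be the probability that $k$ is cleared, and $\pi_0(f)$ the probability that none is. The margin loss $\mathcal E_\rho(f)$ is the expected cost of the cleared expert, with cost one when there is none.

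A *profile* is a probability vector $\pi$ on $[p]$ with positive entries. Its minimax excess loss is

$$
\mathcal R_m(\pi)=\sup_{\mathcal X,\Phi}\ \inf_{\hat h}\ \sup_{\mathcal D,f}
\Big\{\mathbb E\,\mathcal E(\hat h)-\mathcal E_\rho(f)-\pi_0(f)\Big\}.
$$

The infimum is over all algorithms that use $m$ independent examples. The inner supremum is over all $\mathcal D$ and $f\in\mathcal F$ with $\pi_k(f)\le\pi_k$ for $k\in[p]$. This benchmark charges two for a margin violation. Our lower bound uses no violations, and Theorem 4.2 gives a finer charge.

## 3. Margin Entropy

In this section, we define the quantities that determine $\mathcal R_m$. The *separation* of two experts and the *diameter* of a set $Q\subseteq[p]$ are

$$
\gamma_{jk}=\frac{\rho_j+\rho_k+2\sigma_{jk}}{X_j+X_k},
\qquad d(Q)=\max_{j\ne k\in Q}\gamma_{jk},
$$

with $d(Q)=0$ if $|Q|\le1$. No triangle inequality is required. We assume throughout that $\gamma_{jk}\le2\Lambda$, which holds whenever every expert can be cleared.

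For a distribution $q$ on $[p]$, let $d(q)$ be the diameter of its support. A *decomposition* of $\pi$ is a finite sum $\pi=\sum_z\omega_zq_z$ of distributions with positive weights. The margin entropy is

$$
\mathfrak C(\pi)=\sup_{\pi=\sum_z\omega_zq_z}\ \sum_z\omega_z\frac{H(q_z)}{d(q_z)^2},
$$

where point masses contribute zero. One can think of $z$ as a region of the input space in which the experts of $q_z$ compete. A region is hard when its best expert is uncertain and its competitors are poorly separated.

Small samples call for a truncated version. Call $q$ *elementary* if it is uniform on its support or is supported on two points. For $L>0$, set

$$
v_L(q)=\min\Big\{\frac{H(q)}{L\,d(q)^2},\ 1-\|q\|_\infty\Big\},
$$

with $v_L=0$ on point masses. Let $\mathfrak G_L(\pi)$ be the supremum of $\sum_z\omega_zv_L(q_z)$ over decompositions into elementary distributions, and define

$$
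\mathfrak B_m(\pi)=\inf_{L>0}\Big\{\mathfrak G_L(\pi)+\frac{L\Lambda^2}m\Big\}.
$$

**Lemma 3.1 (Kraft duality).** *The margin entropy satisfies*

$$
\mathfrak C(\pi)=\min\Big\{\langle\lambda,\pi\rangle:\ \sum_{k\in Q}e^{-\lambda_kd(Q)^2}\le1\ \text{ whenever }|Q|\ge2\Big\}. \tag{2}
$$

*Moreover, $\mathfrak B_m\le2\Lambda\sqrt{\mathfrak C/m}$ for all $m$, and $\mathfrak B_m\ge\Lambda\sqrt{\mathfrak C/m}$ for all sufficiently large $m$.*

The proof is in Appendix B. When all separations equal $\gamma$, the margin entropy is $H(\pi)/\gamma^2$.

## 4. Theoretical Analysis

**A. Lower bound.** Let $\pi_{\min}=\min_k\pi_k$, and put

$$
R=\max_{j\ne k}(\rho_k+\sigma_{jk}),\qquad
\Gamma=\frac R{\min_kX_k},\qquad
\ell=1+\log_2\log_2\frac1{\pi_{\min}}.
$$

**Theorem 4.1 (Lower bound for imbalanced deferral).** *If $\Lambda\ge5\Gamma\sqrt\ell$, then for every $m\ge1$,*

$$
\mathcal R_m(\pi)\ge10^{-5}\,\mathfrak B_m(\pi).
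$$

*This holds even when $\mathcal X$ is finite, $f$ is Bayes-optimal, and $\pi_k(f)=\pi_k$ for every $k\in[p]$.*

The proof is in Appendix C. With equal radii, $\Lambda\ge\Gamma/2$ is necessary for every expert to be clearable. In that case, our condition exceeds this requirement by only a factor $10\sqrt\ell$.

**B. Upper bound.** Call a vector of prices $a\in\mathbb R_+^p$ *$L$-admissible* if $\langle a,q\rangle\ge v_L(q)$ for every elementary $q$.

**Theorem 4.2 (Upper bound with expert prices).** *Let $a$ be $L$-admissible, and set $a_0=\min\{\max_ka_k,1/32\}$. There is an algorithm such that, for every $\mathcal D$ and $f\in\mathcal F$,*

$$
\mathbb E\,\mathcal E(\hat h)\le\mathcal E_\rho(f)+25\sum_{k=0}^pa_k\pi_k(f)+\frac{350L\Lambda^2}m.
$$

The proof is in Appendix D. It approximates $f$ at all accuracies and separation scales with a single Perceptron run, so that the norm budget is spent only once.

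By (3) in Appendix B, some admissible $a$ satisfies $\langle a,\pi\rangle=\mathfrak G_L(\pi)$. Since $25a_0\le1$, the two theorems give our main result.

**Corollary 4.3 (Minimax rate).** *If $\Lambda\ge5\Gamma\sqrt\ell$, then for every $m\ge1$,*

$$
10^{-5}\,\mathfrak B_m(\pi)\le\mathcal R_m(\pi)\le350\,\mathfrak B_m(\pi).
$$

*The upper bound does not need this condition on $\Lambda$. In particular, $\mathcal R_m\le700\Lambda\sqrt{\mathfrak C/m}$ for all $m$, and under the condition this is tight up to a universal constant for large $m$.*

When the profile is unknown, we can use the constant prices $\mathfrak C_*/L$, where $\mathfrak C_*=\max_{|Q|\ge2}\log|Q|/d(Q)^2$. Optimizing $L$ gives

$$
\mathbb E\,\mathcal E(\hat h)\le\inf_{f\in\mathcal F}\mathcal E_\rho(f)+200\Lambda\sqrt{\mathfrak C_*/m}.
$$

## 5. Margins for Expert Imbalance Settings

We now take $\sigma=0$ and, unless stated otherwise, $X_k=1$. Define

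$$
\varphi(a,b)=a\log\frac{a+b}a+b\log\frac{a+b}b,
\qquad \Pi_j=\pi_1+\dots+\pi_j,
$$

with $\varphi(a,b)=0$ if $ab=0$. The two results below are proved in Appendix E.

**Theorem 5.1 (Explicit form).** *Index the experts so that $\rho_1\le\dots\le\rho_p$, and let*

$$
\mathfrak S=\sum_{j=2}^p\frac{\varphi(\pi_j,\Pi_{j-1})}{\rho_j^2}.
$$

*Then $\mathfrak S/14\le\mathfrak C\le4\mathfrak S\le4A(\pi)\log p$.*

The smallest margin does not appear in $\mathfrak S$. A dominant expert also contributes little, since $\varphi(a,b)\to0$ as $b\to0$. Neither effect is captured by $A$.

**Corollary 5.2 (Margin allocation).** *Index the experts so that $\pi_1\le\dots\le\pi_p$. Among margins with a given sum, the choice*

$$
\rho_j\propto\varphi(\pi_j,\Pi_{j-1})^{1/3}\quad(j\ge2),\qquad\rho_1=\rho_2,
$$

*minimizes $\mathfrak S$ within a factor of four. It therefore minimizes $\mathfrak C$ within a universal constant.*

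**A. The cube-root rule.** Let $\pi=(\epsilon,\epsilon,1-2\epsilon)$ and $\sum_j\rho_j=1$. As $\epsilon\to0$, Theorem 5.1 gives the following orders.

| Allocation | $\rho_3/\rho_1$ | $A(\pi)$ | $\mathfrak C(\pi)$ |
|---|---|---|---|
| $\rho_j\propto\pi_j^{1/3}$ | $\epsilon^{-1/3}$ | $1$ | $\epsilon^{1/3}$ |
| Equal margins | $1$ | $1$ | $\epsilon\log(1/\epsilon)$ |
| Corollary 5.2 | $\log^{1/3}(1/\epsilon)$ | $1$ | $\epsilon\log(1/\epsilon)$ |

The cube-root rule leaves too little separation between the two rare experts. Its minimax rate exceeds that of equal margins by a factor of order $\epsilon^{-1/3}/\sqrt{\log(1/\epsilon)}$. As in the derivation of that rule, this comparison concerns the complexity term. The attainable margin loss also depends on $\rho$.

**B. Unequal radii.** For two experts, concavity of entropy gives exactly

$$
\mathfrak C=H(\pi)\Big(\frac{X_1+X_2}{\rho_1+\rho_2}\Big)^2.
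$$

Take $\pi=(\epsilon,1-\epsilon)$, $X=(1,\sqrt\epsilon)$ and $\rho=(1,1)$. Then $A(\pi)\le2\epsilon$, whereas $\mathfrak C\ge\frac14\epsilon\log(1/\epsilon)$. Thus, even for $p=2$, there is no constant $C$ for which an excess loss of $C\Lambda\sqrt{A(\pi)/m}$ can always be guaranteed.

**C. Label frequencies.** These comparisons evaluate $A$ at the routing frequencies, which CMMZ use to define expert imbalance. Their reduction produces labels in proportion to rewards, so their $s$ can differ from $\pi$. Example B therefore does not contradict their corollary.

With the rewards $\sum_{j\ne k}c_j$ used in their experiments, every label has probability at most $1/(p-1)$, whatever the profile. For such $s$, unit radii and sorted margins,

$$
p^2A(s)\ge p\sum_{j\ge2}\rho_j^{-2}\ge p\max_{k\ge2}\frac{\log k}{\rho_k^2}\ge\frac p4\,\mathfrak C_*\ge\frac p4\,\mathfrak C(\pi).
$$

On this reading, (1) exceeds the minimax rate by a factor of order at least $\sqrt p$ for every profile.

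## 6. Conclusion

Margin entropy determines the minimax rate of margin-based deferral and leads to a different allocation of margins. Our upper bound holds in expectation, for a randomized router that need not belong to $\mathcal F$. Its prices are tuned to the profile, and we make no claim of computational efficiency. Whether a tractable surrogate attains the same rate under further assumptions remains open.

## Appendix A. Related Work

**Margin bounds.** Cao et al. (2019) study class-dependent margins for the balanced loss. They observe that, with two classes, a bias term trades one margin for the other. Cortes et al. (2025) introduce class-sensitive Rademacher complexity and the cube-root rule, which CMMZ extend to instance-dependent costs. Lei et al. (2019) obtain polylogarithmic dependence on the number of classes, without dependence on their frequencies.

For binary halfspaces with a common margin, Larsen and Schalburg (2025) match the lower bound of Grønlund et al. (2020). Zou (2026) determines the agnostic rate of binary partial concept classes. These results do not describe how frequencies, margins and radii interact among several experts.

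**Techniques.** We use the Perceptron potential of Novikoff (1962). Daniely and Shalev-Shwartz (2014) use compression for multiclass linear predictors. PAC-Bayesian chaining is due to Audibert and Bousquet (2007), and Chu and Raginsky (2023), following Maurer, connect chaining with codes. Formula (2) is a multi-scale relative of graph entropy (Körner, 1973).

Our passage to an algorithm follows minimax duality and transductive forecasting (Abernethy et al., 2009; Cesa-Bianchi and Shamir, 2013). Zou (2026) combines chaining with a leave-one-out learner, and his damping of the chain at undefined coordinates inspired the different damping rule in Appendix D.3. The lower bound uses the standard Assouad–Fano method.

## Appendix B. Kraft Duality: Proof of Lemma 3.1

Let $v$ be a bounded nonnegative function on a family of distributions that contains the point masses. For $s\in\mathbb R_+^p$, let $F(s)$ be the supremum of $\sum_z\omega_zv(q_z)$ over decompositions of $s$ within the family. Then $F$ is finite, homogeneous and superadditive, hence concave. A supergradient $a$ at the interior point $\pi$ satisfies, by homogeneity,

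$$
\langle a,\pi\rangle=F(\pi),\qquad
\langle a,q\rangle\ge v(q)\quad\text{for all }q\text{ in the family}. \tag{3}
$$

Point masses show that $a\ge0$.

For a set $Q$ and $d>0$, let $Z=\sum_{k\in Q}e^{-\lambda_kd^2}$, and let $q_k=e^{-\lambda_kd^2}/Z$ on $Q$. Then

$$
H(q)=d^2\langle\lambda,q\rangle+\log Z. \tag{4}
$$

Taking $d=d(Q)$ shows that a supergradient of $\mathfrak C$ is feasible in (2). Conversely, any feasible $\lambda$ is positive, and Gibbs' inequality gives $H(q)\le d(q)^2\langle\lambda,q\rangle$. Summing over a decomposition proves (2).

The function $L\mathfrak G_L$ increases to the value $\mathfrak C_0\le\mathfrak C$ obtained by allowing only elementary distributions in the definition of $\mathfrak C$. This gives $\mathfrak B_m\le2\Lambda\sqrt{\mathfrak C/m}$.

We next show that $\mathfrak C\le3\mathfrak C_0$. Let $\lambda$ satisfy (3) for $\mathfrak C_0$. Given $Q$ with $|Q|\ge2$, sort the numbers $e^{-\lambda_kd(Q)^2}$, $k\in Q$, as $u_1\ge u_2\ge\cdots$. The uniform distribution on the first $i$ experts gives $u_i\le1/i$. Applying (4) to the first two, with $d=d(Q)$, gives $u_1+u_2\le1$. Hence

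$$
\sum_iu_i^3\le u_1+u_2\sum_{i\ge2}i^{-2}\le1,
$$

so $3\lambda$ is feasible in (2).

Finally, choose $L_0$ with $L_0\mathfrak G_{L_0}\ge\mathfrak C/4$. Treating $L\ge L_0$ and $L<L_0$ separately yields

$$
\mathfrak B_m\ge\min\big\{\Lambda\sqrt{\mathfrak C/m},\ \mathfrak C/(4L_0)\big\},
$$

which completes the proof. ∎

## Appendix C. Lower Bound: Proof of Theorem 4.1

### C.1. Choice of a Decomposition

We have $0<\mathfrak G_L\le1$. Since $\mathfrak G_L$ is nonincreasing and $L\mathfrak G_L$ is nondecreasing, it is continuous in $L$. We can therefore choose $L$ such that

$$
g:=\mathfrak G_L=L\Lambda^2/m.
$$

Then $\mathfrak B_m\le2g$.

Take an elementary decomposition of value at least $g/2$. In each two-point component whose smaller mass is below $\pi_{\min}$, raise that mass to $\pi_{\min}$ and lower the other accordingly. This does not decrease $v_L$, and the new weighted sum is coordinatewise at most $2\pi$. Halve all weights and add point masses to restore the sum $\pi$. The resulting decomposition has value between $g/4$ and $g$.

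For each component $z$ that is not a point mass, with support $Q_z$, define two parameters.

- If $q_z$ is uniform, set $M_z=|Q_z|$ and $\nu_z=1$.
- If $q_z$ has masses $(1-\epsilon,\epsilon)$ with $\epsilon<1/2$, set $M_z=\lfloor1/\epsilon\rfloor$ and $\nu_z=\epsilon$.

In both cases $2\le M_z\le1/\pi_{\min}$. Using $H(q_z)\le\epsilon\log(e/\epsilon)$ in the second case, we have

$$
\nu_z\log M_z\le H(q_z)\le4\nu_z\log M_z,
\qquad \nu_z/2\le1-\|q_z\|_\infty\le\nu_z.
$$

The *type* of $z$ is the pair $T=(\gamma_T,M_T)=(2^{-t}\Gamma,2^{2^s})$, with integers $s,t\ge0$, determined by

$$
\gamma_T/2<d(q_z)\le\gamma_T,\qquad M_T\le M_z<M_T^2.
$$

At most $\ell$ values of $s$ occur, so $\sum_T\gamma_T^2\le\frac43\ell\Gamma^2$. Define

$$
\beta_T=\min\Big\{1,\frac{\log M_T}{L\gamma_T^2}\Big\},
\qquad \mu_T=\sum_{z\text{ of type }T}\omega_z\nu_z.
$$

The preceding inequalities give $\nu_z\beta_T/2\le v_L(q_z)\le32\nu_z\beta_T$. Consequently,

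$$
g/128\le\sum_T\mu_T\beta_T\le2g. \tag{5}
$$

Set $\Delta_T=\beta_T/30$ and $n_T=\lceil54m\mu_T\Delta_T^2/\log M_T\rceil$.

### C.2. Inputs, Costs and Features

For each $T$ and $b\in[n_T]$, draw an independent uniform parameter $\theta_{T,b}\in[M_T]$. For each component $z$ of type $T$, create $n_T$ blocks of inputs, each of probability $\omega_z/n_T$. In block $b$, define a router $h_\theta$ and a set of *marked* input-expert pairs as follows.

- **Uniform component.** Identify $Q_z$ with $\mathbb Z/M_z\mathbb Z$, and use one equally likely input $x$ for each residue. Set $h_\theta(x)=x+\theta_{T,b}$, and mark every pair $(x,h_\theta(x))$.
- **Two-point component.** Use inputs $1,\dots,M_z$, each with conditional probability $\epsilon$, and one further input carrying the remaining mass. At input $\theta_{T,b}$, the router selects the minority expert, and this pair is marked. Elsewhere it selects the majority expert.

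Given the input, the costs are independent Bernoulli variables. Their mean is $1/2-\Delta_T$ on marked pairs, $1/2$ for the majority expert of a two-point block, and $1/2+\Delta_T$ otherwise.

A point-mass component contributes one input of probability $\omega_z$. There, $h_\theta$ selects the component's expert, which costs zero, and all other experts cost one.

Thus $h_\theta$ is Bayes-optimal and has frequencies exactly $\pi$. In a block of type $T$, any other decision costs at least $\Delta_T$ more in expectation.

To realize $h_\theta$, use the following scores on the inputs of component $z$, with $\gamma_T$ replaced by zero for point masses:

$$
f_\theta(x,k)=
\begin{cases}
\rho_k/2+\gamma_TX_k\big(1_{h_\theta(x)=k}-\tfrac12\big),&k\in Q_z,\\
-R,&k\notin Q_z.
\end{cases}
$$

If $k=h_\theta(x)$ and $j\in Q_z\setminus\{k\}$, the score difference is

$$
\frac{\rho_k-\rho_j+\gamma_T(X_j+X_k)}2\ge\rho_k+\sigma_{jk}.
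$$

For $j\notin Q_z$ it is at least $R$. Hence $f_\theta$ clears $h_\theta(x)$ everywhere.

Take orthonormal vectors $e_0$ and $e_{T,b,i}$, for $i\in[M_T]$. As a function of $\theta_{T,b}$, the indicator $1_{h_\theta(x)=k}$ is constant, the indicator of one value, or the complement of such an indicator. Therefore

$$
f_\theta(x,k)=o(x,k)+\gamma_TX_k\langle e_{T,b,\theta_{T,b}},\chi(x,k)\rangle,
$$

where $|o(x,k)|\le\Gamma X_k$, the vector $\chi(x,k)$ is zero or some $\pm e_{T,b,i}$, and neither depends on $\theta$. For point masses, $\chi=0$. Define

$$
\Phi(x,k)=\frac{o(x,k)}{2\Gamma}e_0+\frac{X_k}2\chi(x,k),
\qquad
w_\theta=2\Gamma e_0+2\sum_{T,b}\gamma_Te_{T,b,\theta_{T,b}}.
$$

Then $\|\Phi(x,k)\|\le X_k$ and $f_\theta=\langle w_\theta,\Phi\rangle$. By (5) and $\beta_T\gamma_T^2/\log M_T\le1/L$,

$$
\sum_Tn_T\gamma_T^2\le\frac43\ell\Gamma^2+\frac{54m}{900L}\sum_T\mu_T\beta_T
\le\frac43\ell\Gamma^2+0.12\Lambda^2.
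$$

It follows that $\|w_\theta\|^2\le10\ell\Gamma^2+0.48\Lambda^2\le\Lambda^2$.

### C.3. Testing

Fix $(T,b)$ and condition on all other parameters. Write $M=M_T$, $\Delta=\Delta_T$ and $\alpha=\mu_T/n_T$. Let $P_i$ be the law of the sample when $\theta_{T,b}=i$. Let $P_0$ be its law when the marks controlled by this parameter are removed.

The inputs carrying these marks have total probability $\alpha$, and each carries one mark. Therefore

$$
\mathrm{KL}(P_i\|P_0)=2m\alpha\Delta\log\frac{1+2\Delta}{1-2\Delta}
\le9m\alpha\Delta^2\le\tfrac16\log M.
$$

If an estimator recovers $\theta_{T,b}$ with probability $u$, data processing gives $\mathrm{kl}(u,1/M)\le\frac16\log M$, where $\mathrm{kl}$ is the Bernoulli relative entropy. On the other hand, $\mathrm{kl}(3/4,1/M)>\frac16\log M$. Indeed, the left side exceeds $0.13$ when $M=2$, and it is at least $\frac34\log M-0.57$ when $M\ge3$. Hence $u\le3/4$.

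Now consider any learned router, drawing its random decisions at all inputs in advance. On the blocks controlled by $(T,b)$, the $M$ possible versions of $h_\theta$ disagree pairwise on mass at least $\alpha$. Estimate the parameter by the version closest to the learned router. Whenever this estimate is wrong, the router disagrees with $h_\theta$ on mass at least $\alpha/2$.

These blocks therefore contribute at least $\alpha\Delta/8$ to the expected excess loss. Summing over $(T,b)$ gives

$$
\mathbb E\big[\mathcal E(\hat h)-\mathcal E_\rho(f_\theta)\big]
\ge\frac1{240}\sum_T\mu_T\beta_T\ge\frac g{30720}\ge\frac{\mathfrak B_m}{61440}.
$$

Some value of $\theta$ attains at least this average, which completes the proof. ∎

## Appendix D. Upper Bound: Proof of Theorem 4.2

We use admissibility only through the following lemma.

**Lemma D.1.** *Let $0<\eta\le1/4$. Suppose that $|Q|\ge2$, $d(Q)\le\epsilon$, and $a_k\le\eta$ on $Q$. With $y=\eta L\epsilon^2$, we have $|Q|\le e^y$ and $e^{-2y}\le a_k/\eta$ for all $k\in Q$.*

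*Proof.* The uniform distribution on $Q$ gives $\eta\ge\min\{\log|Q|/(L\epsilon^2),1/2\}$. This proves the first claim, and shows that $\beta=e^{-2y}\le1/4$. Let $q$ put mass $1-\beta$ on $k$ and mass $\beta$ on another member of $Q$. Then

$$
a_k+\beta\eta\ge v_L(q)\ge\min\{2\eta\beta,\beta\}=2\eta\beta. \qquad∎
$$

### D.1. An Elimination Process

Fix inputs $x_1,\dots,x_N$. For $\|w\|\le\Lambda$, let $k_i$ be the expert cleared at $x_i$, with $k_i=0$ if there is none. Put $I=\{i:k_i\ne0\}$. For $k\ne j$, define

$$
\psi_{ikj}=\frac{\Phi(x_i,k)-\Phi(x_i,j)}{X_k+X_j},
\qquad
G_{ikj}(u)=\langle u,\psi_{ikj}\rangle-\frac{\rho_k-\rho_j}{2(X_k+X_j)}.
$$

Then $\|\psi_{ikj}\|\le1$ and $G_{ikj}=-G_{ijk}$. For $i\in I$, we also have $G_{ik_ij}(w)\ge\gamma_{jk_i}/2$.

Set $\epsilon_t=2^{1-t}\Lambda$ for $t\ge0$, and $\eta_n=2^{n-J-2}$ for $0\le n\le J$. Choose $J\ge1$ large enough that $\eta_0L\epsilon_0^2<\log2$.

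The process maintains a vector $u$, which starts at zero and is never reset. It runs through *levels* $n=0,\dots,J$. At the start of level $n$, each index receives the list $Q_i=\{k\in[p]:a_k\le\eta_n\}$. The level then runs *stages* $t=0,1,\dots$ as long as $U=\{i:|Q_i|\ge2\}$ is nonempty.

In stage $t$, call $k\in Q_i$ *beaten* if some other $j\in Q_i$ satisfies $\gamma_{jk}>\epsilon_t/2$ and $G_{ikj}(u)\le0$. The stage has two parts.

1. Make some number of *updates* $u\leftarrow u+\frac{\epsilon_t}4\psi_{ikj}$, each with $i\in U$ and distinct $k,j\in Q_i$.
2. *Prune* by removing all beaten experts from all lists simultaneously.

By antisymmetry, pruning leaves lists of diameter at most $\epsilon_{t+1}$, whatever the value of $u$. Each level therefore has finitely many stages. At its end, let $h_n(i)$ be the member of $Q_i$, or expert 1 if the list is empty.

In every stage that is run, Lemma D.1 applies with $y=\eta_nL\epsilon_t^2$. Thus $y\ge\log2$ and $|Q_i|\le e^y$. In particular, level 0 has no stages, so $h_0$ is fixed. Since successive values of $y$ differ by a factor of four, the stages of any one level satisfy

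$$
\sum e^{-y}\le\sum-\log(1-e^{-y})\le\sum_{s\ge0}-\log\big(1-2^{-4^s}\big)<1. \tag{6}
$$

The *record* of a run is its sequence of updates and prunings. We consider two distributions on records.

- Under $\mathbb P$, each step is a pruning with probability $1-e^{-y}$. Otherwise it is an update, with $i$ uniform in $U$ and $(k,j)$ uniform among ordered pairs of distinct members of $Q_i$. This distribution does not depend on $w$ or on any costs.
- Under $\mathbb Q_w$, call $i\in I$ *endangered* if $k_i$ belongs to $Q_i$ and is beaten. If at most $\frac14e^{-5y}|U|$ indices are endangered, prune. Otherwise choose an endangered $i$ uniformly, and update with $k=k_i$ and the first $j$ that beats it.

### D.2. Information and Error Bounds

Let $K_n(w)$ be the relative entropy of $\mathbb Q_w$ with respect to $\mathbb P$, restricted to the record through level $n$. Let $E_n$ be the set of $i\in I$ whose final list at level $n$ does not contain $k_i$.

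**Lemma D.2.** *We have $\sum_nK_n(w)/\eta_n\le344L\Lambda^2$. Moreover, every run under $\mathbb Q_w$ satisfies $6\sum_n\eta_n|E_n|\le25\sum_ia_{k_i}$.*

*Proof.* An update under $\mathbb Q_w$ satisfies

$$
\langle w-u,\psi_{ikj}\rangle=G_{ikj}(w)-G_{ikj}(u)\ge\epsilon_t/4.
$$

It therefore decreases $\|w-u\|^2$ by at least $\epsilon_t^2/16$. Hence the run terminates, and

$$
\sum_{\text{all updates}}\epsilon_t^2\le16\Lambda^2. \tag{7}
$$

Such an update has conditional probability at most $4e^{5y}/|U|$ under $\mathbb Q_w$, and at least $e^{-3y}/|U|$ under $\mathbb P$. Its log-likelihood ratio is thus at most $10y=10\eta_nL\epsilon_t^2$. By (6), the prunings of one level contribute at most one in total. A level has stages only if $\eta_n\ge\log2/(4L\Lambda^2)$.

Let $\kappa_n\ge0$ be the sum of these upper bounds for level $n$, with $\kappa_n=0$ if it has no stages. By (7),

$$
\sum_n\frac{\kappa_n}{\eta_n}\le160L\Lambda^2+\frac{8L\Lambda^2}{\log2}\le172L\Lambda^2.
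$$

The first claim follows from $K_n\le\mathbb E_{\mathbb Q_w}\sum_{l\le n}\kappa_l$ and $\sum_{n\ge l}1/\eta_n\le2/\eta_l$.

For the second claim, the pruning rule gives

$$
|E_n|\le\big|\{i\in I:a_{k_i}>\eta_n\}\big|
+\sum_{\text{stages of level }n}\ \sum_{i\in U}\tfrac14e^{-5y}.
$$

By (6), the contribution of an index $i$ to the double sum is at most the largest value of $\frac14e^{-4y}$ over the stages with $i\in U$. We bound it in three cases.

- If $i\in E_n$, it is at most $1/64$.
- If $i\in I\setminus E_n$, then $k_i$ stays in its list, and Lemma D.1 bounds it by $(a_{k_i}/\eta_n)^2\le1$.
- If $i\notin I$, the same lemma bounds it by $\min\{1/64,(\max_ka_k/\eta_n)^2\}\le\min\{1,a_0/\eta_n\}^2$.

The indices counted in the first term belong to $E_n$, so they fall in neither of the last two cases. It follows that

$$
|E_n|\le\frac{64}{63}\sum_i\min\{1,a_{k_i}/\eta_n\}^2.
$$

For any $\alpha\ge0$, two geometric series give $\sum_n\eta_n\min\{1,\alpha/\eta_n\}^2\le4\alpha$. Since $24\cdot64/63<25$, the claim follows. ∎

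### D.3. A Prediction Game

A player who knows $x_1,\dots,x_N$ selects experts $\hat k_1,\dots,\hat k_N$ in order. After choosing $\hat k_i$, it observes a reward vector $r_i\in\{0,1\}^p$. Set $r_i(0)=0$.

**Lemma D.3.** *There is a randomized strategy such that, for every fixed reward sequence,*

$$
\mathbb E\sum_ir_i(\hat k_i)\ge\max_{\|w\|\le\Lambda}\sum_i\big(r_i(k_i)-25a_{k_i}\big)-344L\Lambda^2.
$$

*Proof.* The game is finite. By the minimax theorem, it suffices to prove the inequality on average under each known distribution of reward sequences. Put

$$
\bar r_i=\mathbb E[r_i\mid r_1,\dots,r_{i-1}],\qquad
b_i=\max_{k\in[p]}\bar r_i(k),\qquad \xi_i=r_i-\bar r_i.
$$

By maximizing $\bar r_i$, the player earns $\mathbb E\sum_ib_i$.

Fix a record. For $n\ge1$, let $C_n=\{i:h_n(i)\ne h_{n-1}(i)\}$. We damp a decision each time it changes by setting

$$
\tau_n(i)=2\sum_{1\le l\le n:\ i\in C_l}\eta_l\in[0,1],
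\qquad g_n(i)=(1-\tau_n(i))\,e_{h_n(i)}\in\mathbb R^p.
$$

Define $D_0=\sum_i\xi_i(h_0(i))$, which has mean zero. For $n\ge1$, define

$$
D_n=\sum_{i\in C_n}\Big(\langle\xi_i,g_n(i)-g_{n-1}(i)\rangle-2\eta_nb_i\Big).
$$

The variable $\langle r_i,g_n(i)-g_{n-1}(i)\rangle$ lies in $[-1,1]$ and has conditional second moment at most $2b_i$. Using $e^s\le1+s+s^2$ for $|s|\le1$ and conditioning successively, we obtain

$$
\mathbb E_r\,e^{\eta_nD_n}\le1. \tag{8}
$$

Since $g_n(i)=g_{n-1}(i)$ outside $C_n$, the sum of the $D_n$ telescopes:

$$
\begin{aligned}
\sum_{n=0}^JD_n
&=\sum_i\Big((1-\tau_J(i))\,\xi_i(h_J(i))-\tau_J(i)b_i\Big)\\
&\ge\sum_i\Big((1-\tau_J(i))\,r_i(h_J(i))-b_i\Big)\\
&\ge\sum_i\big(r_i(k_i)-b_i\big)-|E_J|-\sum_{i\in I}\tau_J(i).
\end{aligned}
$$

We have $C_n\cap I\subseteq E_n\cup E_{n-1}$, $\eta_n=2\eta_{n-1}$ and $4\eta_J=1$. Therefore

$$
|E_J|+\sum_{i\in I}\tau_J(i)\le6\sum_n\eta_n|E_n|.
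$$

By Lemma D.2, every record in the support of $\mathbb Q_w$ satisfies

$$
\sum_i\big(r_i(k_i)-25a_{k_i}-b_i\big)\le\sum_{n=0}^JD_n. \tag{9}
$$

For $n\ge1$, let $Z_n(r)=\mathbb E_{\mathbb P}\,e^{\eta_nD_n}$. Since $\mathbb P$ does not depend on the rewards, (8) and Jensen's inequality give $\mathbb E_r\log Z_n\le0$. The variable $D_n$ depends only on the record through level $n$. The Donsker–Varadhan inequality therefore gives, for every $r$ and every $w$,

$$
\mathbb E_{\mathbb Q_w}D_n\le\frac{K_n(w)+\log Z_n(r)}{\eta_n}.
$$

Average (9) under $\mathbb Q_w$, apply Lemma D.2, maximize over $w$, and take the expectation over $r$. This proves the claim. ∎

### D.4. The Algorithm

Take $N=m+1$. Replace each training cost $c_k$ by a Bernoulli reward of mean $1-c_k$, using independent randomness. To route a new input, insert it at a uniformly random position among the training inputs, and output the decision of the strategy of Lemma D.3 at that position. Only training rewards are needed to make this decision.

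Together with the new input's unobserved rewards, the $N$ examples are i.i.d. and independent of the position. Hence, for every $f\in\mathcal F$,

$$
1-\mathbb E\,\mathcal E(\hat h)=\frac1N\,\mathbb E\sum_ir_i(\hat k_i)
\ge1-\mathcal E_\rho(f)-25\sum_{k=0}^pa_k\pi_k(f)-\frac{344L\Lambda^2}N,
$$

which completes the proof of Theorem 4.2. ∎

## Appendix E. Explicit Form: Proofs of Theorem 5.1 and Corollary 5.2

The identity

$$
\varphi(a,b)=\inf_{0<v<1}\Big\{a\log\frac1v+b\log\frac1{1-v}\Big\} \tag{10}
$$

shows that $\varphi$ is concave, homogeneous and nondecreasing in each argument. The entropy chain rule reads $H(q)=\sum_j\varphi(q_j,\sum_{i<j}q_i)$.

**Upper bounds in Theorem 5.1.** A set $Q$ with $|Q|\ge2$ and largest index $k$ has $\rho_k/2\le d(Q)\le\rho_k$. Viewing $\mathfrak S$ as a function of the profile, the chain rule gives $H(q)/d(q)^2\le4\mathfrak S(q)$. Since $\mathfrak S$ is concave, $\mathfrak C\le4\mathfrak S$.

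With $t_j=\pi_j/\rho_j^2$, homogeneity and monotonicity give

$$
\mathfrak S\le\sum_j\varphi\Big(t_j,\sum_{i<j}t_i\Big)=A(\pi)\,H\big(t/A(\pi)\big)\le A(\pi)\log p.
$$

**Lower bound in Theorem 5.1.** Let $\lambda$ attain the minimum in (2), and put $u_j=e^{-\lambda_j\rho_j^2}$. Using $v=u_j^4$ in (10),

$$
\mathfrak S\le4\langle\lambda,\pi\rangle+\sum_i\pi_i\sum_{j>i}\frac1{\rho_j^2}\log\frac1{1-u_j^4}.
$$

It suffices to bound the inner sum by $10\lambda_i$.

For $t\in\mathbb Z$, let $r=2^t/\lambda_i$, and consider the indices $j>i$ with $\rho_j^2\in(r/2,r]$. If there are any, they form together with $i$ a set of squared diameter at most $r$. By (2),

$$
\sum_ju_j^2\le\sum_je^{-\lambda_jr}\le1-e^{-\lambda_ir}\le\min\{1,2^t\}.
$$

These indices therefore satisfy $\sum_ju_j^4/\rho_j^2\le2\lambda_i2^{-|t|}$, and the total over $t$ is at most $6\lambda_i$. When $u_j\le2/3$, we have $-\log(1-u_j^4)\le\frac43u_j^4$. Such indices contribute at most $8\lambda_i$.

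List the remaining indices as $j_1<j_2<\cdots$, and set $j_0=i$. Applying (2) to consecutive pairs gives

$$
e^{-\lambda_{j_{s-1}}\rho_{j_s}^2}\le1-u_{j_s}<\tfrac13<u_{j_s}^2.
$$

The first inequality bounds the term for $j_s$ by $\lambda_{j_{s-1}}$. The full chain gives $\lambda_{j_s}<\lambda_{j_{s-1}}/2$. These terms thus sum to at most $2\lambda_i$, and $\mathfrak S\le14\mathfrak C$ follows. ∎

**Proof of Corollary 5.2.** Let the margins sum to $\bar\rho$. For an ordering of the experts, write $W=\sum_j\varphi(\pi_j,\Pi_{j-1})^{1/3}$. When the experts are ordered by margin, Hölder's inequality gives $\mathfrak S\ge W^3/\bar\rho^2$.

We claim that ordering by increasing frequency minimizes $W$. Consider adjacent masses $a\le b$, preceded by total mass $P$. Their two orders give the pairs

$$
\big(\varphi(a,P),\ \varphi(b,P+a)\big)
\quad\text{and}\quad
\big(\varphi(b,P),\ \varphi(a,P+b)\big).
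$$

The pairs have equal sums by the chain rule, and $\varphi(a,P)$ is the smallest of the four numbers. By concavity, the first pair has no larger a sum of cube roots. Successive exchanges prove the claim.

In the increasing order, $\varphi(\pi_j,\Pi_{j-1})$ is nondecreasing in $j$, so the proposed margins are sorted. Setting $\rho_1=\rho_2$ increases their normalizing sum from $W$ to at most $2W$. They therefore achieve $\mathfrak S\le4W^3/\bar\rho^2$, which completes the proof. ∎
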